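# Adaptive Feasible Sets Force Nearly $d\sqrt T$ Regret in Conservative Interleaving Bandits with $\exp(\sqrt d)$ Fixed Feature Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Limiting the number of arms usually makes a linear bandit easier: $N$ arms fixed in advance cost about $\sqrt{dT\log N}$ regret instead of $d\sqrt T$. Takemura (2023) states the same saving for contextual conservative interleaving bandits, where the $k$ arms of a round may be worse than a baseline in at most $m$ positions. We show that no algorithm obtains this saving if it must remain safe when the feasible sets depend on past rewards.

For every $\varepsilon>0$ and all large $d$, we construct at most $\exp(\sqrt d)$ feature vectors that are known to the learner and never change. On these vectors, for $T\ge d^4$, every algorithm that is safe with probability $1-d^{-5}$ has worst-case regret at least $(k-m)d^{1-\varepsilon}\sqrt{T/m}$. The stated upper bound has $d^{3/4}$ in place of $d^{1-\varepsilon}$. For $m\le\min(k/2,T)$, our bound is optimal up to $d^\varepsilon$ and logarithmic factors.

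## 1. Introduction

In a linear bandit, the mean reward of an arm is linear in its $d$-dimensional feature vector. Regret $\widetilde O(d\sqrt T)$ is achievable for arbitrary arms (Abbasi-Yadkori et al., 2011). With $N$ obliviously chosen arms, the rate improves to $\widetilde O(\sqrt{dT\log N})$ (Li et al., 2019). Here $\widetilde O$ hides logarithms of $d,k,T$ and the inverse failure probability $1/\delta$, but not of $N$. Thus the full factor $d$ is needed only when $N$ is essentially exponential in $d$.

The contextual conservative interleaving bandit (CCIB) problem of Takemura (2023) adds a safety requirement. The learner chooses $k$ arms per round, and all but $m$ of them must be at least as good as their partners in a baseline set. Theorem 5.1 of that paper, with C$^2$UCB as the base algorithm, asserts safety together with regret

$$\widetilde O\Big(k\sqrt{d\min(\log N,d)\,T/m}+dk\Big).\tag{1}$$

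It assumes that the feature vectors are oblivious, but makes no such assumption about the feasible sets. In applications, the available items often do depend on earlier feedback.

This paper asks how much of the saving in (1) survives when availability is adaptive. Our main result is that, for $\log N\ge\sqrt d$, essentially none does. More generally, fix $\gamma\in(0,1/2]$ and $\varepsilon>0$, and let $d$ be large and $T\ge d^4$. We construct at most $\exp(d^\gamma)$ fixed vectors on which every algorithm that is safe against adaptive feasible sets with probability $1-d^{-5}$ has worst-case regret at least

$$(k-m)\,d^{1/2+\gamma-\varepsilon}\sqrt{T/m}.$$

The exponent of $d$ in (1) is $1/2+\gamma/2$. Table 1 compares the known exponents at $\gamma=1/2$, where ours is tight.

*Table 1.* Exponent of $d$ in the regret when $\log N\approx\sqrt d$ and $k,m$ are constants.

| Result | Safety constraint | What may be adaptive | Exponent |
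|---|---|---|---|
| Li et al. (2019) | No | Nothing | $3/4$ |
| Jin (2026) | No | Feature vectors | $7/8$ |
| Takemura (2023), lower bound | Yes | Nothing | $\ge1/2$ |
| Takemura (2023), bound (1) as stated | Yes | Feasible sets (not excluded) | $\le3/4$ |
| **Theorems 5.1 and 6.1 (this work)** | Yes | Feasible sets | $\mathbf 1$ |

Our learner meets about $d^2$ challengers in turn, each slightly better than the baseline. For each challenger, we build a second environment in which it is worse than the baseline, although the earlier data have almost the same law. Since there are far more challengers than dimensions, lowering one of them generally changes many earlier means. The environment cancels these changes by offering vectors that are correlated with the learner's estimation error.

The difficulty is to do this with few vectors. In our construction, one adaptive choice carries about $d$ bits and serves a long interval of rounds. Each offered vector may carry only $\sqrt d$ bits.

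To reconcile these demands, we view vectors as matrices of side about $\sqrt d$ and let the adaptive choice be a matrix $O$. For a rank-one matrix $yz^\top$, the product $Oyz^\top$ depends only on the short vector $Oy$. Yet a suitable $O$ can cancel any perturbation of small operator norm. We build nested matrix representations in which every challenger has rank one for its own intervals and small operator norm for the intervals covering its past.

## 2. Related Work

### 2.1. Conservative Bandits

Wu et al. (2016) introduced conservative bandits, and Katariya et al. (2019) introduced the interleaving constraint. Takemura (2023) added contexts and proved an $\Omega(k\sqrt{dT/m})$ lower bound. We borrow from that proof the use of $k$ copies of each arm.

The $\log N$ branch of (1) rests on Lemma 5.3 of Takemura (2023). Its proof applies Azuma's inequality to a sum in which the coefficient of the noise from round $s$ depends on arms chosen after round $s$. Our result shows that, with adaptive feasible sets, no other estimator or algorithm can repair this step. If the obliviousness assumption of that paper is read as also covering the feasible sets, our result shows that this part of the assumption cannot be dropped.

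### 2.2. Linear Models with Adaptive Designs

Adaptive sampling can inflate the estimation error in one direction by a factor $\sqrt d$ (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023; see also Chandak et al., 2026). These results concern a single hard query. A bandit learner can resolve one query by sampling it, so our regret bound needs a long sequence of queries that all stay hard.

For unconstrained bandits with $N\ge d$ adaptively generated vectors per round, Jin (2026) determined the regret to be $\sqrt{dT}\min(\sqrt d,(d\log N)^{1/4})$ up to logarithmic factors. His lower bound correlates the arms with the posterior error while preserving their marginal law, and we use that principle too. His vectors are drawn from a continuum, whereas ours lie in a fixed set of subexponential size.

Our matrix representations use the familiar fact that a random bipartite vector is highly entangled (Hayden et al., 2006).

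## 3. Problem Setting

### 3.1. Contextual Conservative Interleaving Bandits

In round $t\in[T]$, the learner sees vectors $x_t(i)\in\mathbb R^d$ for $i\in[N]$, a family $\mathcal S_t$ of $k$-subsets of $[N]$, and a baseline $B_t\in\mathcal S_t$. It plays $I_t\in\mathcal S_t$ and observes a noisy value of $\mu_t(i)=\theta^\top x_t(i)$ for each $i\in I_t$. Writing $f(I)=\sum_{i\in I}f(i)$, the regret is

$$R(T)=\sum_{t\in[T]}\Big(\max_{I\in\mathcal S_t}\mu_t(I)-\mu_t(I_t)\Big).$$

Let $1\le m<k$. The performance constraint asks for a bijection $\rho_t:I_t\to B_t$ with

$$\big|\{i\in I_t:\mu_t(i)<\mu_t(\rho_t(i))\}\big|\le m.\tag{2}$$

### 3.2. Assumptions

**Assumption 3.1.** We have $\|\theta\|_2\le2$, $\|x_t(i)\|_2\le2$ and $\mu_t(i)\in[0,1]$.

**Assumption 3.2.** Each noise variable is $\mathcal N(0,1)$, independently of the past and of the other noises of its round.

**Assumption 3.3.** Each $\mathcal S_t$ is the set of bases of a matroid. It is chosen by a randomized rule that may depend on $\theta$ and on the past.

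An algorithm is *$\delta$-safe* on a class of instances if, on each of them, (2) holds in all rounds with probability at least $1-\delta$. An instance is *oblivious* if its vectors, feasible sets and baselines are all fixed in advance.

Our lower bound uses only the following instances.

**Definition 3.4.** Let $\mathcal X\subset\mathbb R^d$ be finite, with a distinguished vector $x^0$. A *two-option instance over $\mathcal X$* has arm set $[k]\times\mathcal X$, and arm $(i,x)$ has feature vector $x$ in every round. The baseline is $[k]\times\{x^0\}$, and $\theta^\top x^0=1/2$. Each round has a *challenger* $x_t\in\mathcal X$. A feasible set contains one of $(i,x^0)$ and $(i,x_t)$ for each $i\in[k]$.

Here $N=k|\mathcal X|$, the features are fixed, and the feasible sets come from partition matroids. These instances therefore satisfy the stated assumptions of Theorem 5.1 of Takemura (2023).

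Call a round *bold* if more than $m$ copies of the challenger are played. If the challenger's mean is below $1/2$, a bold round violates (2). If its mean is at least $1/2+\Delta$, a round that is not bold has regret at least $(k-m)\Delta$.

## 4. Proposed Construction

### 4.1. Nested Matrix Representations

A *node* is a word over $[b]$ of length between $1$ and $h$, and a *leaf* is a node of length $h$. Two nodes are *siblings* if they differ in the last letter only. We write $\alpha\preceq\lambda$ if $\alpha$ is a prefix of $\lambda$. Matrix spaces carry the Frobenius inner product.

**Lemma 4.1.** *Let $p\ge4$ be an integer, $q=p^{2^{h-1}}$ and $C_h=6^{2^{h-1}}$. Suppose that $2b^{h+1}q^2\exp(-p/2)<1$. Then there are a linear isometry $M_\alpha:\mathbb R^{q^2}\to\mathbb R^{q\times q}$ for each node $\alpha$ and an orthonormal basis $\mathcal V_\lambda$ of $\mathbb R^{q^2}$ for each leaf $\lambda$ such that, for all $v\in\mathcal V_\lambda$:*

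1. *$M_\alpha v$ has rank one if $\alpha\preceq\lambda$;*
2. *$\|M_\alpha v\|_{\rm op}\le C_h/\sqrt q$ if $\alpha$ is a sibling of a prefix of $\lambda$.*

Let $\mathcal O$ be the set of $36q\times q$ matrices with orthonormal columns. The next lemma cancels a perturbation $\Phi$ using a matrix that still looks uniformly random.

**Lemma 4.2.** *Let $E\in\mathbb R^{36q\times q}$ have independent $\mathcal N(0,\sigma^2)$ entries, and let $\Phi\in\mathbb R^{q\times q}$ satisfy $\|\Phi\|_{\rm op}\le\sigma\sqrt q$. There is a randomized map $E\mapsto O\in\mathcal O$ such that $(O,\,O^\top E+\Phi)$ is within total variation distance $2\exp(-q/2)$ of an independent pair $(O',Y)$, where $O'$ is uniform on $\mathcal O$ and $Y$ has independent $\mathcal N(0,\sigma^2)$ entries.*

Both lemmas are proved in Appendix B.

### 4.2. Feature Vectors

Fix $\gamma\in(0,1/2]$, $\varepsilon>0$ and an integer $h>\max(1,1/\varepsilon)$. In Sections 4 and 5, $d$ is sufficiently large, and implied constants depend only on $\gamma$ and $\varepsilon$.

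Let $q$ be the largest integer of the form $p^{2^{h-1}}$ with $q\le d^{\gamma(1-1/h)}$. Let $b$ be the largest integer with

$$2hC_h^2\,b^h\le q^2.\tag{3}$$

Then $q=\Theta(d^{\gamma(1-1/h)})$ and $b^h=\Theta(q^2)$. Lemma 4.1 applies because $b$ and $q$ are polynomially bounded in $p$.

**Coordinates.** A *module* consists of a signal block $\mathbb R^{q^2}$ and $hb$ *banks*. The banks are copies of $\mathbb R^{36q\times q}$ indexed by $[h]\times[b]$. Each module has its own copy of the tree of nodes. A node of length $i$ with last letter $j$ uses bank $(i,j)$, so a bank is generally shared by many nodes.

A module has dimension $q^2(1+36hb)=\Theta(q^{2+2/h})=o(d)$. We reserve two coordinates of $\mathbb R^d$ and fit as many disjoint modules as possible, say $J$, into the rest.

**Episodes.** An *episode* consists of a module, a leaf $\lambda$ and a vector $v\in\mathcal V_\lambda$. Episodes are ordered by module, then lexicographically by leaf, then arbitrarily. The episodes below a node thus form an interval. The number of episodes is

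$$H=Jb^hq^2=\Theta\big(d^{1+2\gamma(1-1/h)^2}\big).\tag{4}$$

In particular, $H\le d^2$ and $H/d^{1+2\gamma-2\varepsilon}\to\infty$.

**Vectors.** The baseline vector $x^0$ is the first unit vector. Each node $\alpha$ will receive a matrix $O_\alpha\in\mathcal O$. The *ideal challenger* $\bar x_e$ of an episode $e$ with leaf $\lambda$ and vector $v$ has the following nonzero parts:

- $1$ in the second coordinate;
- $v$ in the signal block of its module;
- $O_\alpha M_\alpha v$ in the bank of $\alpha$, for each of the $h$ nodes $\alpha\preceq\lambda$.

By Lemma 4.1, $M_\alpha v=yz^\top$ for fixed unit vectors $y,z$, so $O_\alpha M_\alpha v=(O_\alpha y)z^\top$. Fix a $d^{-7}$-net of the unit sphere of $\mathbb R^{36q}$ of size at most $(3d^7)^{36q}$. The actual challenger $x_e$ is obtained by rounding each $O_\alpha y$ to this net.

Let $\mathcal X$ consist of $x^0$ and all possible values of all the $x_e$. Then

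$$\log|\mathcal X|\le\log(H+1)+36hq\log(3d^7)\le d^\gamma.$$

### 4.3. Environments

Let $T\ge d^4$ and $n\in\{m,k\}$, and set

$$\tau=\lfloor T/H\rfloor,\qquad s=n\tau,\qquad\Delta=\frac1{4\sqrt s},\qquad\sigma^2=\frac1{2shb^h}.$$

Note that $\Delta\le1/(4d)$. Episode $e$ offers $x_e$ for $\tau$ rounds. In any leftover rounds, only the baseline is feasible.

The first two coordinates of $\theta$ are $1/2$ and $1/2+2\Delta$. We write $\phi$ for its part on the signal blocks, $Z$ for its part on the banks, and $Z_\alpha$ for its part on the bank of $\alpha$. Unused coordinates are zero. Then

$$\theta^\top\bar x_e=\tfrac12+2\Delta+\phi^\top v+\sum_{\alpha\preceq\lambda}\langle O_\alpha^\top Z_\alpha,\,M_\alpha v\rangle,\tag{5}$$

$$|\theta^\top x_e-\theta^\top\bar x_e|\le d^{-7}\sqrt h\,\|Z\|_2.\tag{6}$$

The entries of $Z$ are drawn once, at the start, independently from $\mathcal N(0,2\sigma^2)$.

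In each round of episode $e$, the environment draws $n$ samples from $\mathcal N(\theta^\top x_e,1)$. The $i$-th challenger copy played receives the $i$-th sample, and any copies beyond the $n$-th receive fresh samples. The *record* consists of the matrices $O_\alpha$ drawn so far and the $n$ samples of every past round, whether used or not. The rules below depend only on $\theta$, the record and private randomness. Hence the law of the record does not depend on the learner.

**The null process $P$.** Here $\phi=0$, and all $O_\alpha$ are independent and uniform. Given $Z$ and the matrices, this is an oblivious instance. Let $\bar P$ be the same process with sample means $\theta^\top\bar x_e$ instead of $\theta^\top x_e$.

Under $\bar P$, the conditional law of $Z$ given the record is Gaussian. The bank parts of the ideal challengers of one leaf are orthogonal and have squared norm $h$. Each leaf therefore adds a matrix of norm at most $sh$ to the precision of its module. The prior precision is $shb^hI$, and a module has $b^h$ leaves. So, at all times,

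$$\operatorname{Cov}_{\bar P}(Z\mid\text{record})\succeq\sigma^2I.\tag{7}$$

**The alternative process $Q_e$.** Fix a target episode $e$ with leaf $\lambda^*$ and vector $v^*$. Set $\phi=-4\Delta v^*$ in its module and $\phi=0$ elsewhere. In that module, let

$$\mathcal L=\{(\lambda^*_1,\dots,\lambda^*_{i-1},j):i\in[h],\ j<\lambda^*_i\}.$$

The intervals of these nodes partition the module's episodes before the leaf $\lambda^*$. We call the bank of $\alpha\in\mathcal L$ *spent* once the interval of $\alpha$ has ended.

*A spent bank is not used again before the target episode ends.* Indeed, suppose the bank is $(i,j)$. Every leaf after the interval of $\alpha$, up to and including $\lambda^*$, has $i$-th letter greater than $j$.

All $O_\alpha$ with $\alpha\notin\mathcal L$ are drawn independently and uniformly at the start. The matrix of $\alpha\in\mathcal L$ is chosen when its interval begins. Let $W$ be the record at that time and $Z'$ the unspent part of $Z$. By (7), under $\bar P$ we can write, on an enlarged probability space,

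$$Z'=Z^\circ+E.\tag{8}$$

Here $E$ is supported on the bank of $\alpha$, has independent $\mathcal N(0,\sigma^2)$ entries there, and is independent of $(W,Z^\circ)$.

The environment draws $E$ from its conditional law given $(W,Z')$ in (8). It then obtains $O_\alpha$ from $E$ by Lemma 4.2 with $\Phi=M_\alpha\phi$. The lemma applies because Lemma 4.1 and (3) give

$$\|M_\alpha\phi\|_{\rm op}^2\le\frac{16\Delta^2C_h^2}{q}=\frac{C_h^2}{sq}\le\sigma^2q.$$

For each fixed $\theta$, this rule satisfies Assumption 3.3. Let $\bar Q_e$ follow the same rules with the ideal sample means (5).

## 5. Regret Analysis

**Theorem 5.1.** *Let $\gamma\in(0,1/2]$ and $\varepsilon>0$. For every $d\ge d_0(\gamma,\varepsilon)$, there is a set $\mathcal X\subset\mathbb R^d$ with $|\mathcal X|\le\exp(d^\gamma)$ and the following property. Let $1\le m<k$ and $T\ge d^4$, and consider any algorithm that is $\delta$-safe on all two-option instances over $\mathcal X$.*

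*(a) If $\delta\le d^{-5}$, there is an oblivious two-option instance over $\mathcal X$ on which, with probability at least $0.99$,*

$$R(T)\ge(k-m)\,d^{1/2+\gamma-\varepsilon}\sqrt{T/m}.$$

*(b) If $\delta\le1/10$, there is such an instance on which*

$$\mathbb E[R(T)]\ge(k-m)\,d^{1/2+\gamma-\varepsilon}\sqrt{T/k}.$$

Taking $k=2$, $m=1$, $T=d^4$, $\delta=d^{-5}$ and $\varepsilon<\gamma/2$ shows that no algorithm attains (1) under Assumption 3.3. Part (b) shows that, for $m=\Theta(k)$, a constant failure probability does not help. In both parts, the regret occurs on an oblivious instance. The learner pays because it cannot rule out an adaptive one.

The rest of this section proves the theorem.

### 5.1. Indistinguishability

**Lemma 5.2.** *At the start of episode $e$, the laws of the pair (record, unspent part of $Z$) under $\bar P$ and $\bar Q_e$ are within total variation distance $2hb\exp(-q/2)$.*

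*Proof.* Call this pair the state. We may let $\bar P$ draw its matrices at the same times as $\bar Q_e$. When the target's module begins, the two states have the same law, because $\phi$ has not affected any sample.

Consider the interval of a node $\alpha\in\mathcal L$. It uses no spent bank, so each process acts on the state through a Markov kernel. Suppose that both kernels start from the $\bar P$-law of the state, and decompose the state as in (8).

Put $Y=O_\alpha^\top E$ for $\bar P$ and $Y=O_\alpha^\top E+M_\alpha\phi$ for $\bar Q_e$. Since $\phi^\top v=\langle M_\alpha\phi,M_\alpha v\rangle$, in both cases the mean (5) of an episode in this interval equals

$$\tfrac12+2\Delta+\langle Y,M_\alpha v\rangle+\sum_{\beta\preceq\lambda}\langle O_\beta^\top Z^\circ_\beta,M_\beta v\rangle.$$

Moreover, $Z$ agrees with $Z^\circ$ on the banks that are still unspent after the interval. The next state is therefore the same function of $(W,Z^\circ,O_\alpha,Y)$ and fresh noise in both cases.

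In both cases, $(O_\alpha,Y)$ is independent of $(W,Z^\circ)$. For $\bar P$, it has exactly the product law in Lemma 4.2. For $\bar Q_e$, it is within $2\exp(-q/2)$ of that law.

Markov kernels do not increase total variation distance, so each of the at most $hb$ intervals adds at most $2\exp(-q/2)$. The remaining episodes before $e$ belong to the leaf $\lambda^*$. They have $\phi^\top v=0$ because $\mathcal V_{\lambda^*}$ is orthonormal, and so they add nothing. □

The next lemma, proved in Appendix C, handles rounding and the Gaussian tails.

**Lemma 5.3.** *The following statements hold.*

1. *The laws of the record under $P$ and $\bar P$ are within total variation distance $d^{-5}$. The same is true for $Q_e$ and $\bar Q_e$.*
2. *With $P$-probability at least $1-d^{-5}$, Assumption 3.1 holds and every episode's challenger has mean in $[1/2+\Delta,\,1/2+3\Delta]$.*
3. *With $Q_e$-probability at least $1-d^{-5}$, Assumption 3.1 holds and $\theta^\top x_e<1/2$.*

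*The norm bounds in Assumption 3.1 hold after a fixed rescaling of coordinates that preserves all means.*

### 5.2. Regret of a Safe Algorithm

*Proof of Theorem 5.1(a).* Take $n=m$. Let $A_e$ be the event that the first bold round occurs in episode $e$.

Before its first bold round, the learner sees no challenger sample outside the record. Thus $A_e$ is determined by the record through episode $e$, the baseline noise and the learner's random bits. The last two are independent of the record. We use the same function to define $A_e$ in the ideal processes.

If $\theta^\top x_e<1/2$, then $A_e$ implies a violation of (2). Applying safety for each admissible $\theta$, and then Lemma 5.3, gives

$$Q_e(A_e)\le\delta+d^{-5},\qquad\bar Q_e(A_e)\le\delta+2d^{-5}.$$

Let $\widetilde Q$ follow $\bar P$ until episode $e$ and lower the mean of that episode's $s$ samples by $4\Delta$. Episode $e$ uses only unspent banks, so Lemma 5.2 gives $\widetilde Q(A_e)\le\delta+3d^{-5}$.

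Through episode $e$, the likelihood ratio of $\bar P$ to $\widetilde Q$ has second moment $\exp(16s\Delta^2)=\exp(1)$ under $\widetilde Q$. By the Cauchy–Schwarz inequality,

$$\bar P(A_e)\le\sqrt{\exp(1)\,(\delta+3d^{-5})}.\tag{9}$$

Sum (9) over the $H\le d^2$ episodes and apply Lemma 5.3. Under $P$, the probability that some episode contains a bold round is $O(d^{-1/2})$.

By averaging, we can fix $Z$ and the matrices so that the event in item 2 of Lemma 5.3 holds and, with probability at least $0.99$, no episode contains a bold round. This instance is oblivious. When no bold round occurs,

$$R(T)\ge(k-m)H\tau\Delta\ge\frac{k-m}4\sqrt{\frac{HT}{2m}}.$$

The claim follows from (4). □

*Proof of Theorem 5.1(b).* Take $n=k$, so that the record contains every challenger sample the learner can see. Now let $A_e$ be the event that episode $e$ contains a bold round. The derivation of (9) is unchanged and gives $P(A_e)\le0.53$ for large $d$.

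Hence the expected regret under $P$, restricted to the event in item 2 of Lemma 5.3, is at least $0.4(k-m)H\tau\Delta$. Some instance in that event has at least this expected regret. Finally, $H\tau\Delta\ge\frac14\sqrt{HT/(2k)}$, and (4) applies. □

In part (a), all gaps lie in $[\Delta,3\Delta]$, and $H\tau\Delta=H/(16m\Delta)$. A gap-dependent bound for these vectors must therefore grow at least as $d^{1+2\gamma-2\varepsilon}/\Delta$. The one stated by Takemura (2023) grows as $d^{1+\gamma}/\Delta$.

## 6. Upper Bounds

The first result below has the rate of the $d$ branch of (1). Since we have refuted the other branch under Assumption 3.3, we give an independent proof in Appendix D. Let $\xi=\log(1+4mT/d)$.

**Theorem 6.1.** *Under Assumptions 3.1–3.3, there is an algorithm that, with probability at least $1-\delta$, satisfies (2) in every round and has*

$$R(T)\le4dk\xi+4k\beta\sqrt{2d\xi T/m},\qquad\beta=2+\sqrt{d\log\big((1+4kT)/\delta\big)}.$$

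Combining this with Theorem 5.1(a) at $\gamma=1/2$, and padding with arms that are never feasible, determines the exponent of $d$.

**Corollary 6.2.** *Let $\varepsilon>0$, $d\ge d_0(1/2,\varepsilon)$, $N\ge k\exp(\sqrt d)$, $m\le k/2$, $T\ge\max(d^4,m)$ and $\delta\le d^{-5}$. Under Assumptions 3.1–3.3, the best regret that a $\delta$-safe algorithm can guarantee with probability $1-\delta$ lies between $\frac12kd^{1-\varepsilon}\sqrt{T/m}$ and $\widetilde O(kd\sqrt{T/m})$.*

The lower bound needs both safety and adaptivity. Without (2), two-option instances admit regret with square-root dependence on $d$, even against an adaptive adversary (Foster & Rakhlin, 2020). Without adaptivity, the layering method of Auer (2002) and Chu et al. (2011) gives the same dependence.

**Proposition 6.3.** *There is an algorithm that, on every oblivious two-option instance and with probability at least $1-\delta$, satisfies (2) in every round and has regret $\widetilde O(k\sqrt{dT/m}+dk)$.*

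In the regime of Corollary 6.2, adaptive availability alone therefore multiplies the regret on our two-option instances by $d^{1/2-\varepsilon}$, up to logarithmic factors.

## 7. Conclusion

We showed that, under per-round safety and adaptive feasible sets, $\exp(\sqrt d)$ fixed feature vectors are nearly as hard as arbitrary ones. The proof uses nested matrix representations to keep the set of vectors small while each adaptive choice cancels a perturbation over a long interval.

Three limitations remain. We do not claim that Theorem 5.1 is tight for $\gamma<1/2$, so $\exp(\sqrt d)$ may not be the smallest size that forces nearly $d\sqrt T$ regret. The result is asymptotic, since $C_h$ grows doubly exponentially in $1/\varepsilon$. Finally, we do not know whether the loss $d^\varepsilon$ can be made polylogarithmic.

## A. Known Results

**Lemma A.1** (Davidson & Szarek, 2001). *Let $G$ be an $a\times q$ standard Gaussian matrix with $a\ge q$, and let $t>0$. Each of the events $s_{\max}(G)>\sqrt a+\sqrt q+t$ and $s_{\min}(G)<\sqrt a-\sqrt q-t$ has probability at most $\exp(-t^2/2)$.*

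**Lemma A.2** (Laurent & Massart, 2000). *For $t>0$, $\mathbb P(\chi^2_r\le r-2\sqrt{rt})\le\exp(-t)$.*

**Lemma A.3** (Abbasi-Yadkori et al., 2011, Theorem 2). *Let $\hat\theta_t$ be the ridge estimate from all samples before round $t$, with regularization $1$ and regularized design matrix $V_{t-1}$. Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, we have $\|\hat\theta_t-\theta\|_{V_{t-1}}\le\beta$ for all $t\in[T]$, where $\beta$ is as in Theorem 6.1.*

**Lemma A.4** (Takemura et al., 2021, Lemma 5). *Let $\|z_{t,i}\|_2\le2$ for $t\in[T]$ and $i\in[m]$, and let $U_t=I+\sum_{t'\le t}\sum_iz_{t',i}z_{t',i}^\top$. Then $\sum_{t,i}\min\big(1/m,\|z_{t,i}\|^2_{U_{t-1}^{-1}}\big)\le2d\xi$.*

**Lemma A.5** (Brualdi, 1969). *For bases $I,B$ of a matroid, there is a bijection $\rho:I\setminus B\to B\setminus I$ such that each $(I\setminus\{i\})\cup\{\rho(i)\}$ is a basis.*

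## B. Missing Proofs in Section 4

*Proof of Lemma 4.1.* We use induction on $h$. For $h\ge2$, take a system $(M'_\alpha,\mathcal V'_\lambda)$ of depth $h-1$. It acts on $\mathbb R^q$, and its matrices have side $\sqrt q$. For $h=1$, take instead the system with no nodes and one empty leaf, whose basis is the standard basis of $\mathbb R^q$.

Draw independent uniformly random isometries $M_1,\dots,M_b:\mathbb R^{q^2}\to\mathbb R^{q\times q}$, and set

$$\mathcal V_{j\lambda}=\{M_j^{-1}(yz^\top):y,z\in\mathcal V'_\lambda\}.$$

This is an orthonormal basis. Define $M_{j\alpha}$ as the linear extension of

$$M_{j\alpha}M_j^{-1}(yz^\top)=(M'_\alpha y)\otimes(M'_\alpha z),$$

where $\otimes$ is the Kronecker product. It is an isometry because Frobenius inner products multiply under $\otimes$.

Ranks and operator norms also multiply under $\otimes$. This gives both properties for nodes of length at least two, since $(C_{h-1}/q^{1/4})^2=C_h/\sqrt q$. Property 1 is immediate for nodes of length one.

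It remains to bound $M_{j'}v$ for $v\in\mathcal V_{j\lambda}$ and $j'\ne j$. As $M_{j'}$ is independent of $v$, this matrix is distributed as $G/\|G\|_F$ for a $q\times q$ standard Gaussian matrix $G$. By Lemmas A.1 and A.2, we have $\|G\|_{\rm op}\le3\sqrt q$ and $\|G\|_F\ge q/2$, except with probability at most

$$\exp(-q/2)+\exp(-9q^2/64)\le2\exp(-p/2).$$

There are at most $b^{h+1}q^2$ such matrices. With positive probability, all of them have operator norm at most $6/\sqrt q\le C_h/\sqrt q$. □

*Proof of Lemma 4.2.* Write $E=US$ with $S=(E^\top E)^{1/2}$. By rotation invariance, $U$ is uniform on $\mathcal O$ and independent of $S$. Choose $U'\in\mathcal O$ uniformly subject to $U^\top U'=0$, and draw the Gaussian matrix $Y$ independently.

By Lemma A.1, with probability at least $1-2\exp(-q/2)$,

$$\|Y-\Phi\|_{\rm op}\le4\sigma\sqrt q\le s_{\min}(S).$$

On this event put $K=(Y-\Phi)S^{-1}$, and otherwise put $K=0$. In both cases $\|K\|_{\rm op}\le1$, so we may define

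$$O=UK^\top+U'(I-KK^\top)^{1/2}.$$

Then $O^\top O=I$ and $O^\top E=KS$. Hence $O^\top E+\Phi=Y$ on the event above.

Given $(S,Y)$, the matrix $K$ is fixed and the law of $(U,U')$ is invariant under left rotations. Thus $O$ is uniform on $\mathcal O$ and independent of $Y$. □

## C. Missing Proof in Section 5

*Proof of Lemma 5.3.* Given $Z$, a process and its ideal version choose the matrices by the same rule. They differ only in the means of $Hs$ samples of unit variance. By (6) and the chain rule, their Kullback–Leibler divergence is at most

$$\tfrac12Hs\,d^{-14}h\,\mathbb E\|Z\|_2^2\le\tfrac12Hs\,d^{-14}h\cdot2d\sigma^2\le\tfrac12d^{-11}.$$

Pinsker's inequality gives item 1.

Each entry of $Z$ has variance $2\sigma^2=16\Delta^2/(hb^h)$. If the matrices $O_\alpha$ with $\alpha\preceq\lambda$ are independent of $Z$, then the last sum in (5) is $\mathcal N(0,16\Delta^2/b^h)$. This independence holds for every episode under $P$, and for the target episode under $Q_e$.

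Since $b^h$ grows as a positive power of $d$, the following holds with probability at least $1-d^{-5}$: $\|Z\|_\infty\le\Delta$, and each of these sums is at most $\Delta/2$ in absolute value. The rounding error (6) is then also at most $\Delta/2$. Equation (5) now gives the claimed means, using $\phi=0$ under $P$ and $\phi^\top v^*=-4\Delta$ under $Q_e$.

Finally, suppose that $\|Z\|_\infty\le\Delta$. Every $x\in\mathcal X$ then satisfies $|\theta^\top x-1/2|\le(6+\sqrt{hd})\Delta\le1/2$. Divide the signal and bank coordinates of all vectors by $\sqrt{h+1}$, and multiply those of $\theta$ by the same factor. The means are unchanged, $\|x\|_2^2\le2$, and

$$\|\theta\|_2^2\le\tfrac54+(h+1)(16+d)\Delta^2\le4.\qquad\square$$

## D. Missing Proofs in Section 6

*Proof of Theorem 6.1.* Work on the event of Lemma A.3. In round $t$, let $l(i)\le u(i)$ be the numbers $\hat\theta_t^\top x_t(i)\mp\beta\|x_t(i)\|_{V_{t-1}^{-1}}$, clipped to $[0,1]$. They bracket $\mu_t(i)$. Put $w=u-l$.

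Following Katariya et al. (2019), let $\bar r=u$ on $B_t$ and $\bar r=l$ elsewhere. Let $\hat I$ maximize $u$ over $\mathcal S_t$. In the spirit of Takemura (2023), let $F$ consist of the $m$ arms of $\hat I$ with the largest widths $w$. The algorithm plays a maximizer $I_t\in\mathcal S_t$ of the weights

$$g(i)=\bar r(i)+\frac km\,w(i)\,\mathbb 1(i\in F).$$

Take $\rho$ from Lemma A.5 for $I_t$ and $B_t$, and extend it by the identity on $I_t\cap B_t$. Optimality gives $g(i)\ge g(\rho(i))$. For $i\in I_t\setminus(B_t\cup F)$, it follows that $\mu_t(i)\ge g(i)\ge g(\rho(i))\ge\mu_t(\rho(i))$. This proves (2).

Let $G_t$ consist of the $m$ widest arms of $I_t$. Since $w(\hat I)\le\frac kmw(F)$,

$$\max_{I\in\mathcal S_t}\mu_t(I)\le u(\hat I)\le g(\hat I)\le g(I_t)\le\mu_t(I_t)+w(I_t)+\tfrac kmw(F\cap I_t)\le\mu_t(I_t)+\tfrac{2k}mw(G_t).$$

Apply Lemma A.4 to the vectors of the sets $G_t$, noting that $U_t\preceq V_t$. At most $2dm\xi$ of them have $\|x\|^2_{U_{t-1}^{-1}}>1/m$, and each of these has width at most $1$. By the Cauchy–Schwarz inequality, the other widths sum to at most $2\beta\sqrt{2dm\xi T}$. Multiplying by $2k/m$ gives the bound. □

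*Proof of Proposition 6.3.* Keep sets of rounds $\Psi_1,\dots,\Psi_L$, where $L=\lceil\log_2(2T)\rceil$. Layer $j$ has a ridge estimate $\hat\theta_j$ and a design matrix $U_j$, built only from the challenger samples of the rounds in $\Psi_j$. Put $\beta'=2+\sqrt{2\log(2LT/\delta)}$. In round $t$, do the following for $j=1,\dots,L$:

1. If $\beta'\|x_t\|_{U_j^{-1}}>2^{-j}$, play $m$ challengers, add $t$ to $\Psi_j$, and stop.
2. Otherwise, if $|\hat\theta_j^\top x_t-1/2|>2^{-j}$, play $k$ copies of the option estimated to be better, and stop.

If no layer stops, play the baseline.

Give each layer its own independent noise sequence. The challengers are fixed in advance, so $\Psi_j$ is determined by the noise of the layers below $j$. Conditionally on that noise, layer $j$ has a fixed design. Its prediction error at $x_t$ is then Gaussian, with bias at most $2\|x_t\|_{U_j^{-1}}$ and standard deviation at most $\|x_t\|_{U_j^{-1}}$. By a union bound, with probability at least $1-\delta$, all errors are at most $\beta'\|x_t\|_{U_j^{-1}}$.

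On this event, step 2 always chooses correctly, so (2) holds. A round in $\Psi_j$ has regret at most $k2^{2-j}$, and the rounds passing all layers contribute at most $k$ in total. Lemma A.4 gives $|\Psi_j|\le\min\{T,\,2d\xi(1+4^j\beta'^2/m)\}$. Therefore

$$R(T)\le k+8dk\xi+4kL\beta'\sqrt{2d\xi T/m}.\qquad\square$$
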